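# LASSO AND DANTZIG UNDER DIAGONAL DOMINANCE: ONE TRIANGLE INEQUALITY

Claude

*Autonomous unpublished manuscript*

Lasso (Tibshirani [10]) and the Dantzig selector (Candès and Tao [3]) both use the $\ell_1$-norm to fit sparse linear models. One is a quadratic program and the other a linear program, yet Meinshausen, Rocha and Yu [8, Theorem 1] showed that their solutions agree whenever the inverse Gram matrix is strictly diagonally dominant. This note derives that theorem from one sign observation and the triangle inequality.

Fix a response $Y\in\mathbb R^n$, an $n\times p$ design $X$ and $\lambda>0$. The columns of $X$ need not be normalized. Write $g(\beta)=X^T(Y-X\beta)$. The Lasso problem is

$$
\min_\beta\ \tfrac12\|Y-X\beta\|_2^2+\lambda\|\beta\|_1, \tag{1}
$$

and the Dantzig problem is

$$
\min_\beta\ \|\beta\|_1\quad\text{subject to}\quad \|g(\beta)\|_\infty\le\lambda. \tag{2}
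$$

We call $\beta$ *feasible* if it meets the constraint in (2).

Problem (1) has a solution because its objective is continuous and coercive. Every solution $b$ satisfies the familiar first-order conditions

$$
|g_j(b)|\le\lambda\quad\text{and}\quad b_jg_j(b)=\lambda|b_j|,\qquad j=1,\dots,p. \tag{3}
$$

For completeness, we recall why. With $e_j$ the $j$th unit vector, comparing the objective at $b$ and at $b+te_j$ gives

$$
t\,g_j(b)\le\lambda\bigl(|b_j+t|-|b_j|\bigr)+\tfrac12t^2\|Xe_j\|_2^2 .
$$

The difference in parentheses is at most $|t|$, and it equals $t\operatorname{sign}(b_j)$ when $|t|<|b_j|$. Dividing by $|t|$ and letting $t\to0$ from each side yields (3). No other fact about optimization is needed.

Section 1 reviews the earlier arguments. Section 2 gives the proof and then shows that its inequality is sharp.

**1. Lasso and Dantzig: earlier arguments.** The closest work is the original proof of Meinshausen, Rocha and Yu [8], which is local and proceeds by contradiction. It supposes that a Dantzig solution violates a Karush–Kuhn–Tucker condition for Lasso, and moves that solution along a column of $(X^TX)^{-1}$. The step must be small enough to preserve both feasibility and the sign of the offending coefficient. Diagonal dominance then forces the $\ell_1$-norm to drop. Sufficiency of the Karush–Kuhn–Tucker conditions and uniqueness of the Lasso solution finish the argument. We borrow from this proof the idea of treating the residual correlations $g(\beta)$ as coordinates.

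James, Radchenko and Lv [7] and Asif and Romberg [1] gave further criteria for equality, in terms of the active set and the signs of the Lasso solution. These also apply when $p>n$. To reach the theorem of [8] from such a criterion, one must still verify it for each active set and sign pattern that can occur. In other directions, Bickel, Ritov and Tsybakov [2] proved approximate equivalence of the two methods under sparsity, and Dicker and Lin [4] studied when the Dantzig solution is unique. Duan et al. [5] showed that strict diagonal dominance of $(X^TX)^{-1}$ is equivalent to the positive cone condition of Efron et al. [6].

Both ingredients of our proof have classical origins. The sign observation is the coordinatewise optimality condition for the dual form of Lasso in Osborne, Presnell and Turlach [9], which minimizes $\|X\beta\|_2^2$ over the feasible set. Separating the diagonal term by the triangle inequality is the standard way to use diagonal dominance, as in Varah [11]. What we add is their combination, which compares Lasso with all feasible vectors at once.

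**2. Lasso and Dantzig: a direct comparison.** An orthonormal design shows what to aim for. There the feasible set is a box, and Lasso picks the point of the box that is nearest to zero in every coordinate. For a correlated design, a competitor may do better in some coordinates. We show that, under diagonal dominance, it loses more than it gains.

*Lasso versus any feasible vector.* From now on, assume that $X^TX$ is invertible, and put

$$
M=(X^TX)^{-1},\qquad d_j=M_{jj}-\sum_{i\ne j}|M_{ij}| .
$$

Since $M$ is positive definite, its diagonal is positive. The diagonal dominance condition of [8] is

$$
d_j>0\qquad\text{for } j=1,\dots,p. \tag{4}
$$

THEOREM 1 (Meinshausen, Rocha and Yu [8]). *If (4) holds, then for every $Y$ and every $\lambda>0$, problems (1) and (2) each have exactly one solution, and the two solutions are equal.*

PROOF. Let $b$ be any Lasso solution; it is feasible by (3). Let $\beta$ be any feasible vector, and set $u=g(b)-g(\beta)=X^TX(\beta-b)$, so that $\beta=b+Mu$. By (3),

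$$
b_iu_i=\lambda|b_i|-b_ig_i(\beta)\ge0\qquad\text{for every } i.
$$

Thus $b_i$ and $M_{ii}u_i$ add without cancellation, and the triangle inequality gives

$$
|\beta_i|\ \ge\ |b_i|+M_{ii}|u_i|-\sum_{j\ne i}|M_{ij}|\,|u_j| .
$$

Summing over $i$,

$$
\|\beta\|_1\ \ge\ \|b\|_1+\sum_{j=1}^p d_j|u_j| . \tag{5}
$$

By (4), the last sum is positive unless $u=0$, that is, unless $\beta=b$. So $b$ is the only solution of (2). As $b$ was an arbitrary solution of (1), that solution is unique too. □

*Lasso versus Dantzig at and beyond the boundary.* The proof of Theorem 1 is complete, and what follows is a by-product. Condition (4) entered only after (5), so (5) holds for every design with $X^TX$ invertible. Its constants $d_j$ cannot be improved, and this identifies the designs for which the two methods always agree.

PROPOSITION 2. *Fix $\lambda>0$ and a design with $X^TX$ invertible.*

(a) *The Lasso solution solves (2) for every $Y$ if and only if all $d_j\ge0$.*

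(b) *It is the only solution of (2) for every $Y$ if and only if all $d_j>0$.*

PROOF. Both "if" statements follow from (5). For the converses, fix $j$. Choose $s\in\{-1,1\}^p$ with $s_j=1$ and $s_iM_{ij}=-|M_{ij}|$ for $i\ne j$, and take $Y=X(s+\lambda Ms)$. Then $g(s)=\lambda s$. The objective in (1) at any $\beta$, minus its value at $s$, is therefore

$$
\tfrac12\|X(\beta-s)\|_2^2+\lambda\bigl(\|\beta\|_1-s^T\beta\bigr).
$$

This is positive for $\beta\ne s$, so $s$ is the Lasso solution.

Now let $\beta=s+tMe_j$, with $0<t\le2\lambda$ small enough that $\beta$ has the same signs as $s$. Then $g(\beta)=\lambda s-te_j$, so $\beta$ is feasible and differs from $s$. Moreover,

$$
\|\beta\|_1=s^T\beta=\|s\|_1+td_j ,
$$

which is equality in (5). If $d_j<0$, then $s$ does not solve (2). If $d_j=0$, then $s$ cannot be the only solution of (2). □

As an illustration, take the three-variable design of [8]. Its Gram matrix $V=X^TX$ has unit diagonal, $V_{12}=0$ and $V_{13}=V_{23}=r$, where $2r^2<1$. Inverting $V$ gives

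$$
d_3=\frac{1-2|r|}{1-2r^2},\qquad d_1=d_2=(1+|r|)\,d_3 .
$$

For $|r|<1/2$, the two methods agree for all responses, and for $|r|>1/2$ they differ for some response. At $r=1/2$, where Meinshausen, Rocha and Yu found a whole segment of Dantzig solutions, the Lasso solution is still a Dantzig solution for every response.

**3. Concluding remarks.** Given the standard conditions (3), the equality of the two paths follows from one sign check and one sum. There is no argument by contradiction, no perturbed vector whose feasibility must be checked, and no step size to choose. Active sets, submatrix inverses and linear programming duality do not appear. The proof uses only the necessity of the Lasso optimality conditions. Existence of a Dantzig solution and uniqueness for both problems come out as conclusions.

The same computation also gives more than the theorem states. It covers weak diagonal dominance, and it controls inexact solutions of the linear program. Indeed, under (4), inequality (5) shows that any feasible $\beta$ whose $\ell_1$-norm is within $\eta$ of the optimum satisfies $\|X^TX(\beta-b)\|_1\le\eta/\min_jd_j$, where $b$ is the Lasso solution.
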